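\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dat}{\mathcal{D}_n}
\newcommand{\B}{\mathcal{B}^{\alpha}_{\infty,\infty}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\la}{\lambda}

\begin{document}
\begin{center}
{\large\textbf{Supremum Norm Posterior Contraction at Every Anisotropic Smoothness: Wavelet Spike-and-Slab and the Role of the Design}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yoo, Rivoirard and Rousseau studied adaptive supremum norm contraction of wavelet spike-and-slab posteriors in $d$-variate regression. Their theorem requires an essentially uniform design, moderate anisotropy and harmonic mean smoothness above $d/2$, and they conjectured that the lower limit is not an artefact of the proof. We show that under random design neither restriction on the smoothness is needed. One posterior attains the minimax rate, with no extra logarithm, for the regression function and its mixed partial derivatives at every anisotropic smoothness up to the regularity of the wavelets. The error variance and the design density may be unknown. For estimating the function itself, it suffices that the density has modulus of continuity $\{\log(1/u)\}^{-\beta}$ with $\beta>d-1$, and the conclusion can fail when $\beta<d-1$. For fixed designs of low discrepancy, there is no lower limit when $d=1$, while for $d\geq2$ the limit $d/2$ is sufficient and cannot in general be lowered by any prior. The main tool is a leave-several-out expansion of the empirical process at a posterior draw.
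\end{abstract}

\noindent\textbf{Keywords:} Supremum norm, Adaptive posterior contraction, Spike-and-slab, Hyperbolic cross, Anisotropic Besov space, Random design, Cavity method.\\

\noindent\textbf{MSC2020 classifications:} Primary 62G08; secondary 62G20, 62F15

\section{Introduction}
We observe $\dat=\{(X_i,Y_i):i=1,\dotsc,n\}$ from the regression model
\begin{align}\label{eq:model}
Y_i=f(X_i)+\varepsilon_i,\qquad X_i\in[0,1]^d,
\end{align}
and compute a posterior for $(f,\sigma)$ by treating the errors as independent $\mathrm{N}(0,\sigma^2)$ variables. Suppose that the true function has smoothness $\alpha_l$ in the $l$th direction, and let $\alpha^{*}$ be the harmonic mean of $\alpha_1,\dotsc,\alpha_d$. The minimax rates under $L_\infty$-loss for $f$ and for its mixed partial derivative $D^rf$ are
\begin{align}\label{eq:rate}
\epsilon_n=(\log n/n)^{\alpha^{*}/(2\alpha^{*}+d)}\qquad\text{and}\qquad\epsilon_n^{1-\sum_lr_l/\alpha_l}.
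\end{align}
We ask when a posterior attains these rates without knowledge of $\alpha$.

Contraction in $L_\infty$ at known smoothness was studied by Gin\'e and Nickl \cite{gn11}, Castillo \cite{castillo} and Yoo and Ghosal \cite{yg}. Hoffmann et al.\ \cite{hrs} proved that spike-and-slab priors adapt in the white noise model. Yoo, Rivoirard and Rousseau \cite{yrr} took this prior to the model \eqref{eq:model}. Their Theorem 4.2 gives the rates \eqref{eq:rate} in the range
\begin{align}\label{eq:old}
\frac{2(r_l+1)\alpha^{*}d}{2\alpha^{*}+d}<\alpha_l<\eta+1,\qquad l=1,\dotsc,d,
\end{align}
where $\eta$ is the regularity of the wavelets. It is stated for fixed designs of discrepancy $O(1/n)$, and uniform random designs are discussed in a remark. Condition \eqref{eq:old} forces $\alpha^{*}>d/2$. It also limits the anisotropy: for $d=2$ and $r=0$ it excludes $\alpha=(1,3)$. In their Section 4.1 the authors conjecture that the presence of a lower limit is not due to the method of proof.

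The later work on low smoothness that we know of is univariate. In regression with regular fixed designs, Ro\v{c}kov\'a and Rousseau \cite{rr} prove local adaptation of Haar wavelet priors for H\"older exponents above $1/2$, and reach all exponents in $(0,1]$ with a prior on partitions. In density estimation, Naulet \cite{naulet} treats spike-and-slab log-density priors and loses a factor $\log n$ below smoothness $1/2$, while Castillo and Mismer \cite{cm} obtain the minimax rate at low smoothness with spike-and-slab P\'olya trees. The heavy-tailed priors of Agapiou and Castillo \cite{ac} adapt in $L_\infty$ in white noise, up to logarithmic factors.

Our main result, Theorem \ref{th:main}, replaces \eqref{eq:old} under random design by
\begin{align*}
0<\alpha_l<\eta+1,\qquad\sum_{l=1}^dr_l/\alpha_l<1.
\end{align*}
The second condition says only that the rate in \eqref{eq:rate} tends to zero. The weights and slabs are those of \cite{yrr}, but the series is truncated to a hyperbolic cross of nearly $n$ terms. If the coarsest resolution level grows slowly, the design density may be unknown and non-uniform. Proposition \ref{prop:rough} shows that the logarithmic continuity we ask of this density has the best possible exponent. We also locate a setting in which the limit $d/2$ is real. For $d\geq2$, the condition $\alpha^{*}>d/2$ suffices on all fixed designs of low discrepancy (Theorem \ref{th:fixed}), and below it no prior can adapt to all anisotropies on a rank-one lattice (Proposition \ref{prop:lattice}).

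Unknown anisotropy creates a difficulty that has no isotropic counterpart. The series must contain wavelets of all aspect ratios, as in the thresholding estimators of Neumann \cite{neumann}. At low smoothness, two such wavelets can cross on a set of volume far below $1/n$, and entrywise bounds on the Gram matrix are then too weak to separate one coefficient from the rest. We therefore bound the interaction at the posterior draw only. We expand the posterior around the one computed without $O(\log n)$ of the observations, and estimate the terms in a Banach algebra norm that controls all the required derivatives together. Removing variables and expanding in independent copies is the cavity method of spin glass theory (Talagrand \cite{talagrand}); S\'aenz and Sur \cite{ss} use leave-one-out posteriors in high-dimensional generalized linear models. The device of isolating one coefficient in the likelihood comes from \cite{yrr}, and the calculation of posterior odds from \cite{hrs}.

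Section \ref{sec:notation} fixes notation and Section \ref{sec:prior} gives the prior and the assumptions. The contraction theorems are in Section \ref{sec:result}, and the counterexample for rough design densities is in Section \ref{sec:rough}. Section \ref{sec:proof} contains the proofs, which draw on the lemmas of Section \ref{sec:tech}.

\section{Notations}\label{sec:notation}
We write $a_n\lesssim b_n$ if $a_n\leq Cb_n$ for large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The positive constants $c,C$ may change from line to line. For $j,q\in[0,\infty)^d$ we put $|j|=\sum_lj_l$ and $q\cdot j=\sum_lq_lj_l$. Inequalities between vectors and the maximum $j\vee q$ are taken coordinatewise. For a multi-index $q$, let $D^q=\partial_1^{q_1}\cdots\partial_d^{q_d}$, $q!=\prod_lq_l!$ and $h^q=\prod_lh_l^{q_l}$, with $0^0=1$.

The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ of functions refer to Lebesgue measure on $[0,1]^d$. With $g$ the design density, $Pu=\int ug$, $\Pn u=n^{-1}\sum_iu(X_i)$ and $\|u\|_n^2=\Pn u^2$. For fixed designs we set $g=1$. The modulus of continuity is $\osc(g,u)=\sup\{|g(x)-g(y)|:\|x-y\|_\infty\leq u\}$. Throughout,
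\begin{align*}
L=\log n,\qquad t=\sqrt{L/n},\qquad\rho=\exp(-L^{2/3}/10).
\end{align*}
We often use that $n^{-c}\ll\rho\ll L^{-C}$ for all $c,C>0$.

\section{Hyperbolic wavelet series with spike-and-slab prior}\label{sec:prior}
Fix an integer $\eta\geq1$. Let $(V_j)$ be a Cohen--Daubechies--Vial multiresolution analysis on $[0,1]$ whose wavelets are of class $C^\eta$ and whose spaces contain the polynomials of degree at most $\eta$ (see \cite{cdv} and Section 4.3.5 of \cite{gn16}). The coarsest level $N$ may be fixed or may grow with $n$, subject to $N=o(\log n)$. We denote by $\psi_{N,k}$ the father wavelets spanning $V_N$, and by $\psi_{j,k}$, $j>N$, the mother wavelets spanning $V_j\ominus V_{j-1}$.

For $\la=(j,k)$ with level $j\in\{N,N+1,\dotsc\}^d$, put $\psi_\la(x)=\prod_l\psi_{j_l,k_l}(x_l)$, and let $j_0=(N,\dotsc,N)$. These functions form an orthonormal basis of $L_2$. Each $\psi_\la$ is supported in a rectangle $Q_\la\subset[0,1]^d$ with sides of order $2^{-j_l}$, any rectangle of that shape meets $O(1)$ of the $Q_\la$ of level $j$, and
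\begin{align}\label{eq:size}
\|D^q\psi_\la\|_\infty\lesssim2^{|j|/2+q\cdot j},\qquad q_1,\dotsc,q_d\leq\eta.
\end{align}

Let $\Lambda_n=\{\la:|j|\leq J_n\}$ where, unless stated otherwise,
\begin{align}\label{eq:trunc}
2^{J_n}\asymp n\rho^{10}=n\exp\{-(\log n)^{2/3}\}.
\end{align}
The prior $\Pi$ has independent components
\begin{align}\label{eq:prior}
f=\sum_{\la\in\Lambda_n}\theta_\la\psi_\la,\qquad\theta_\la\sim(1-\omega_j)\delta_0+\omega_jp(\cdot),\qquad\sigma\sim\pi_\sigma.
\end{align}
We take $\omega_{j_0}=1$ and, for some $b>0$ and $\mu>1/2$,
\begin{align*}
n^{-b}\leq\omega_j\leq\min\{1/2,\;C2^{-(1+\mu)|j|}\},\qquad j\neq j_0.
\end{align*}
The slab density $p$ is bounded, and bounded away from zero on an interval $[-R_0,R_0]$. The density $\pi_\sigma$ is positive and continuous on $(0,\infty)$.

\begin{definition}[Anisotropic Besov ball]\label{def:besov}
For $\alpha\in(0,\eta+1)^d$, the ball $\B(R)$ consists of the continuous functions $f$ on $[0,1]^d$ such that $\|f\|_\infty\leq R$ and, for each $l$ and $u>0$, the differences of order $\eta+1$ of $f$ with step $u$ in the $l$th variable are bounded by $Ru^{\alpha_l}$.
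\end{definition}

\begin{assumption}\label{as:truth}
Under $P_0$, $Y_i=f_0(X_i)+\varepsilon_i$ with $f_0\in\B(R)$ and $R<R_0$. The errors are i.i.d.\ and independent of the design, with mean zero, variance $\sigma_0^2>0$ and $\E\exp(c|\varepsilon_1|)<\infty$ for some $c>0$.
\end{assumption}

For a positive continuous slab, $R_0$ and hence $R$ are arbitrary. Put $\theta^0_\la=\langle f_0,\psi_\la\rangle$. By Whitney's theorem, on any interval of length $u$ in the $l$th variable, $f_0$ is within $CRu^{\alpha_l}$ of a polynomial of degree $\eta$ in that variable. Mother wavelets are orthogonal to such polynomials, so
\begin{align}\label{eq:coef}
|\theta_\la^0|\leq R,\qquad|\theta_\la^0|\lesssim2^{-|j|/2-\alpha_lj_l}\quad\text{for every $l$ with }j_l>N.
\end{align}
Our upper bounds use nothing about $f_0$ beyond continuity and \eqref{eq:coef}.

\begin{remark}\label{rem:class}
Definition \ref{def:besov} is the classical one. For $d=1$ it gives the same space as Definition 3.1 of \cite{yrr}. For $d\geq2$ the norm displayed there, read literally, describes dominating mixed smoothness $s_l=\alpha_l\{1/d+1/(2\alpha^{*})\}-1/2$. That space contains the products of an $s_l$-H\"older function of $x_l$ with a fixed wavelet in the other variables. If the $\alpha_l$ are not all equal, then $\min_ls_l<\alpha^{*}/d$, and the univariate lower bound shows that no estimator attains $\epsilon_n$ on it. We therefore work with the classical space, to which the rates \eqref{eq:rate} belong. Remark \ref{rem:oracle} covers the mixed space.
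\end{remark}

\begin{assumption}[Random design, order $r$]\label{as:design}
The $X_i$ are i.i.d.\ with a density $g$, which may depend on $n$. The derivatives $D^qg$, $q\leq r$, are continuous and bounded by a constant, $g$ is bounded below by a positive constant, and
\begin{align}\label{eq:osc}
(\log n)^{d-1}\osc(g,2^{-N})\rightarrow0.
\end{align}
\end{assumption}

The uniform density satisfies \eqref{eq:osc} with any fixed $N$. The single choice $N=\lceil\log n/\log\log n\rceil$ gives \eqref{eq:osc} whenever
\begin{align}\label{eq:logmod}
\osc(g,u)\leq C\{\log(e/u)\}^{-\beta},\qquad0<u\leq1,
\end{align}
for some $\beta>d-1$. This includes every H\"older continuous density. Neither the prior nor the posterior involves $g$.

\section{Adaptive posterior contraction}\label{sec:result}
For a multi-index $r$ and $0<a<1/2$, let
\begin{align*}
\mathbb{A}_r(a)=\Big\{\alpha\in[a,\eta+1)^d:\sum_{l=1}^dr_l/\alpha_l\leq1-a\Big\}.
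\end{align*}
The number $a$ serves only to make the constants uniform, and the prior does not depend on it. The range \eqref{eq:old} is contained in $\mathbb{A}_r(a)$ for $a=1/(2\eta+2)$.

\begin{theorem}[Random design]\label{th:main}
Let $r\geq0$ be a multi-index, let $0<a<1/2$, and let Assumptions \ref{as:truth} and \ref{as:design} hold. There are $M,\xi>0$ such that, for all large $n$,
\begin{align}\label{eq:main}
\sup_{\alpha\in\mathbb{A}_r(a)}\sup_{f_0\in\B(R)}\E_0\Pi\left(\|D^rf-D^rf_0\|_\infty>M\epsilon_n^{1-\sum_lr_l/\alpha_l}\,\middle|\,\dat\right)\leq n^{-\xi}.
\end{align}
In particular, the case $r=0$ gives contraction for $f$ at the rate $\epsilon_n$ for every $\alpha\in(0,\eta+1)^d$.
\end{theorem}

For Gaussian errors these rates cannot be improved, by the usual application of Fano's lemma to disjoint bumps of height $c\epsilon_n$ and sides $\epsilon_n^{1/\alpha_l}$. Thus a lower limit on the smoothness is not inherent in the use of spike-and-slab posteriors under $L_\infty$-loss.

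\subsection{Fixed designs: limits on the range of adaptation}
Let $D_n$ be the star discrepancy of the design, that is, the supremum distance between its empirical distribution function and the uniform one. By Roth's theorem \cite{roth}, $D_n\gtrsim L^{(d-1)/2}/n$, so the condition $D_n=O(1/n)$ of \cite{yrr} can hold only when $d=1$. We assume instead that
\begin{align}\label{eq:disc}
D_n\lesssim L^B/n\quad\text{for some }B\geq0.
\end{align}
In every dimension this holds for Hammersley sets, and for suitable rank-one lattices $X_i=iz/n\bmod1$ with $z\in\mathbb{Z}^d$ (Chapters 3 and 5 of \cite{nied}).

\begin{theorem}[Fixed design]\label{th:fixed}
Let Assumption \ref{as:truth} and \eqref{eq:disc} hold.\\
(a) If $d=1$, then \eqref{eq:main} holds.\\
(b) If $d\geq2$ and \eqref{eq:trunc} is replaced by $2^{J_n}\asymp\sqrt n\rho^5$, then \eqref{eq:main} holds with the first supremum restricted to $\alpha^{*}\geq d/2+a$.
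\end{theorem}

Part (b) removes the restriction on anisotropy in \eqref{eq:old} and keeps the limit $d/2$. No smaller limit is valid for all $\eta$, whatever the prior.

\begin{proposition}\label{prop:lattice}
Let $d\geq2$ and $0<s<d/2$. If $\eta$ is large enough, there are $c>0$ and $\alpha,\alpha'\in(0,\eta+1)^d$, both with harmonic mean $s$, such that for all large $n$, every rank-one lattice design and every prior,
\begin{align*}
\sup_{f_0\in\B(R)\cup\mathcal{B}^{\alpha'}_{\infty,\infty}(R)}\E_0\Pi\left(\|f-f_0\|_\infty>n^c\epsilon_n\mid\dat\right)\geq1/2.
\end{align*}
\end{proposition}

At low smoothness, independent uniform points therefore permit adaptation where the best rank-one lattices do not, although their discrepancy is far larger.

\section{The continuity condition on the design density}\label{sec:rough}
The minimax rate $\epsilon_n$ is the same for all design densities bounded away from zero and infinity, so one might expect \eqref{eq:osc} to be removable. It is not, and the exponent $d-1$ in \eqref{eq:logmod} is critical.

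\begin{proposition}\label{prop:rough}
Let $d\geq2$, $0<\beta<d-1$, $\alpha\in(0,\eta+1)^d$ and $0<R<R_0$. Take any prior from Section \ref{sec:prior} and errors as in Assumption \ref{as:truth}. There are densities $1/2\leq g_n\leq2$, satisfying \eqref{eq:logmod} with $C$ independent of $n$, and functions $f_{0,n}\in\B(R)$, such that under i.i.d.\ design from $g_n$,
\begin{align*}
\E_0\Pi\left(\|f-f_{0,n}\|_\infty\leq M\epsilon_n\mid\dat\right)\rightarrow0\qquad\text{for every }M>0.
\end{align*}
\end{proposition}

In the construction, every coefficient of $f_{0,n}$ is below the detection threshold. A small oscillation of $g_n$ makes $f_{0,n}$ correlate with about $(\log n)^{d-1}$ wavelets whose supports have equal volume, different shapes and a common point. The posterior selects them all, and their contributions add up at that point. We leave the case $\beta=d-1$ open.

\section{Proofs}\label{sec:proof}
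Let $\mathbb{Q}(\cdot)=\E_0\Pi(\cdot\mid\dat)$ be the joint law of the data and of a posterior draw $(f,\sigma)$. We call an event \emph{typical} if its complement has $\mathbb{Q}$-probability $O(n^{-c})$ for some $c>0$. All statements are for large $n$, and all constants are uniform over the $\alpha$ and $f_0$ under consideration. Write $\epsilon=\epsilon_n$, $F=f-f_0$ and
\begin{align*}
F_\la=\langle F,\psi_\la\rangle,\qquad S_\la=\Pn(F\psi_\la),\qquad G_\la=\Pn\psi_\la^2,\qquad Z_\la=\frac1n\sum_{i=1}^n\varepsilon_i\psi_\la(X_i).
\end{align*}
Let $V$ be the span of $\{\psi_\la:\la\in\Lambda_n\}$ and $K$ the $L_2$-projection onto $V$. For a set $H$ of levels, $K_H$ is the projection onto the wavelets with $j\in H$.

Put $h_l^{*}=\epsilon^{1/\alpha_l}=2^{-J_l^{*}}$. Then $h_l^{*}\leq n^{-c}<2^{-N}$ and $2^{|J^{*}|/2}t=\epsilon$. For $0\leq h\leq h^{*}$ and functions with continuous derivatives $D^qu$, $q\leq r$, define
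\begin{align*}
|u|_h(x)=\sum_{q\leq r}\frac{h^q}{q!}|D^qu(x)|,\qquad\|u\|_h=\sup_x|u|_h(x).
\end{align*}
By Leibniz's rule, $|uv|_h\leq|u|_h|v|_h$. Also $\|u\|_h\geq\|u\|_\infty$, with equality at $h=0$. The corresponding weights on the levels are
\begin{align*}
W_j=\prod_{l=1}^d\max(1,h_l2^{j_l})^{r_l},\qquad w_j=2^{|j|/2}W_j.
\end{align*}
No constant below depends on $h$.

\subsection{Proofs of the results in Section \ref{sec:result}}
We use three properties of the posterior draw. Lemma \ref{lem:coord} shows that, for constants $C_1\geq c_1>0$, it is typical that for all $\la\in\Lambda_n$,
\begin{gather}
|S_\la|\leq C_1t,\label{eq:A}\\
\theta_\la\neq0,\ j\neq j_0\quad\Longrightarrow\quad|G_\la\theta_\la-S_\la|\geq c_1t.\label{eq:B}
\end{gather}
The third property, for a given pair $(h,\kappa)$, is the implication
\begin{align}\label{eq:I}
\|F\|_h\leq\kappa\quad\Longrightarrow\quad|(\Pn-P)(F\psi_\la)|\leq\sqrt\rho\,(t+\kappa/w_j)\ \text{ for all }\la\in\Lambda_n.
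\end{align}
Together they turn any bound on $\|F\|_h$ into a better one. Set $\delta=\osc(g,2^{-N})+L\sqrt\rho$, so that $L^{d-1}\delta\to0$.

\begin{lemma}\label{lem:step}
In the setting of Theorem \ref{th:main} or \ref{th:fixed}, there is a constant $C_2\geq1$ such that, for all $0\leq h\leq h^{*}$ and $\kappa>0$, if \eqref{eq:A}--\eqref{eq:I} and the Gram bounds \eqref{eq:gram} hold and $\|F\|_h\leq\kappa$, then
\begin{align*}
\|F\|_h\leq C_2\epsilon+C_2L^{d-1}\delta\kappa.
\end{align*}
\end{lemma}

\begin{proof}
For fixed $x$, we have
\begin{align}\label{eq:freeze}
|g-g(x)|_h(y)\lesssim\delta\qquad\text{if }\|y-x\|_\infty\leq C2^{-N},
\end{align}
since each term with $q\neq0$ carries a factor $h^q\leq n^{-c}$. Take $\la\in\Lambda_n$ and $x\in Q_\la$. Lemma \ref{lem:wavelet}(b) gives $|F_\la|\lesssim\kappa/w_j$ and $|P(F\psi_\la)-g(x)F_\la|\lesssim\delta\kappa/w_j$. By \eqref{eq:gram}, $|G_\la-g(x)|\lesssim\delta$. With \eqref{eq:I} we obtain
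\begin{align}\label{eq:diag}
|S_\la-G_\la F_\la|\leq\sqrt\rho\,t+C_3\delta\kappa/w_j.
\end{align}
Let $H=\{j:|j|\leq J_n,\ c_1tw_j\leq4C_3\delta\kappa\}$. Since $w_j$ increases in each coordinate, $H$ is downward closed.

Suppose first that $\la\in\Lambda_n$ and $j\notin H$. The right side of \eqref{eq:diag} is at most $c_1t/2$, so \eqref{eq:A} gives $|F_\la|\lesssim t$. If $\theta_\la=0$, then $|F_\la|=|\theta^0_\la|$. If $\theta_\la\neq0$ and $j\neq j_0$, then \eqref{eq:B} and the identity
\begin{align*}
G_\la\theta_\la-S_\la=G_\la\theta_\la^0-(S_\la-G_\la F_\la)
\end{align*}
give $|\theta^0_\la|\gtrsim t$. Hence $|F_\la|\lesssim\min(t,|\theta_\la^0|)$ for $j\neq j_0$. Outside $\Lambda_n$ we have $F_\la=-\theta_\la^0$. Lemmas \ref{lem:wavelet}(a) and \ref{lem:bias} now yield $\|F-K_HF\|_h\lesssim\epsilon$.

For $j\in H$, \eqref{eq:A} and \eqref{eq:I} give $|\langle gF,\psi_\la\rangle|\lesssim t+\sqrt\rho\,\kappa/w_j$. The weight $w_j$ grows at least geometrically in $j_d$, and there are $O(L^{d-1})$ choices of the other coordinates. Therefore
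\begin{align*}
\|K_H(gF)\|_h\lesssim\sum_{j\in H}(tw_j+\sqrt\rho\,\kappa)\lesssim L^{d-1}\delta\kappa.
\end{align*}
For fixed $x$, apply $|\cdot|_h(x)$ to the identity $g(x)K_HF=K_H(gF)-K_H\{(g-g(x))F\}$. By Lemma \ref{lem:wavelet}(c) and \eqref{eq:freeze}, the last term contributes $O(L^{d-1}\delta\kappa)$. As $g$ is bounded below, $\|K_HF\|_h\lesssim L^{d-1}\delta\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $k_1=\lceil\log_2n\rceil$ and consider the $O(L)$ pairs
\begin{align}
(h,\kappa)&=(0,2^{-k}\rho),&&k\geq0,\ 2^{-k}\rho\geq\epsilon,\label{eq:grid1}\\
(h,\kappa)&=(2^{-k}h^{*},5\cdot2^{|r|}C_2\epsilon),&&0\leq k\leq k_1.\label{eq:grid2}
\end{align}
The events $\max_i|\varepsilon_i|\leq L^2$ and $|\sigma-\sigma_0|\leq\rho$ are typical, the second by Lemma \ref{lem:l2}. Since $|\Lambda_n|\leq n$, Lemma \ref{lem:cavity} and a union bound show that it is typical for \eqref{eq:I} to hold at all these pairs. By Lemmas \ref{lem:coord}, \ref{lem:gram} and \ref{lem:start}, the bounds \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:gram} and $\|F\|_\infty\leq\rho$ are typical too. We argue deterministically on the intersection of these events.

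If $\kappa=2^{-k}\rho\geq4C_2\epsilon$ and $\|F\|_\infty\leq\kappa$, then Lemma \ref{lem:step} with $h=0$ gives $\|F\|_\infty\leq\kappa/2$. Starting at $k=0$ and iterating, we reach $\|F\|_\infty\leq4C_2\epsilon$. This proves the case $r=0$.

For $r\neq0$ we increase $h$ in steps. At $h=2^{-k_1}h^{*}$ we have $h_l2^{j_l}\leq n^{-c}$ whenever $|j|\leq J_n$. By \eqref{eq:size}, $h^q\|D^qKF\|_\infty\lesssim L^dn^{-c}\|F\|_\infty$ for $0\neq q\leq r$, and Lemma \ref{lem:bias} gives $\|F-KF\|_h=o(\epsilon)$. So $\|F\|_h\leq5C_2\epsilon$ for this $h$. Suppose that this bound holds at $h=2^{-k}h^{*}$ with $k\geq1$. Then $\|F\|_{2h}\leq5\cdot2^{|r|}C_2\epsilon$ by the definition of the norm, and Lemma \ref{lem:step} improves this to $\|F\|_{2h}\leq C_2\epsilon+o(\epsilon)\leq5C_2\epsilon$. By induction $\|F\|_{h^{*}}\leq5C_2\epsilon$, and hence
\begin{equation*}
\|D^rF\|_\infty\leq5C_2\,r!\,\epsilon/(h^{*})^r=5C_2\,r!\,\epsilon^{1-\sum_lr_l/\alpha_l}.\qedhere
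\end{equation*}
\end{proof}

\begin{remark}\label{rem:oracle}
For $r=0$, this proof applies to any continuous $f_0$ with $\sup_\la|\theta_\la^0|\leq R$ and any $\epsilon\leq n^{-c}$ for which both left sides in \eqref{eq:bias} are $O(\epsilon)$. Consider the mixed space of Remark \ref{rem:class}, with $N$ fixed and $s_1=\min_ls_l>0$. For given $j_2,\dotsc,j_d$, the sum over $j_1$ in the first expression of \eqref{eq:bias} is at most a multiple of $t^{2s_1/(2s_1+1)}2^{-\sum_{l\geq2}(s_l-s_1)j_l/(2s_1+1)}$. The second expression is at most $n^{-s_1+o(1)}$. The posterior thus contracts at the minimax rate $(L/n)^{s_1/(2s_1+1)}$ if the minimum is attained only once, and within a factor $L^{d-1}$ of this quantity otherwise.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
All the lemmas used above, except Lemma \ref{lem:cavity}, cover fixed designs. It remains to check \eqref{eq:I} at the pairs \eqref{eq:grid1} and, when $r\neq0$, at the pairs \eqref{eq:grid2}. Suppose that $\|F\|_h\leq\kappa$, and put $A_i=2^{|i|/2}\max_k|F_{i,k}|\lesssim\kappa/W_i$. By \eqref{eq:KH},
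\begin{align}\label{eq:fixedsum}
|(\Pn-P)(F\psi_\la)|\lesssim2^{-|j|/2}\sum_i\min(1,D_n2^{|i\vee j|})A_i.
\end{align}
In both (a) and (b), $D_n2^{|i\vee j|}\leq\rho^9$ if $|i|,|j|\leq J_n$. Lemma \ref{lem:bias} gives $\sum_{|i|>J_n}A_i\lesssim n^{-c}\epsilon$. So \eqref{eq:fixedsum} is at most a multiple of $2^{-|j|/2}(L^d\rho^9\kappa+n^{-c}\epsilon)$, which settles \eqref{eq:grid1}.

For \eqref{eq:grid2} we have $\kappa\asymp\epsilon$. Also $\alpha^{*}\geq d/2+a$, because in case (a) $r\geq1$ forces $\alpha>1$. In particular $\epsilon\leq n^{-1/4-c}$. By the inequality $\min(1,x)\leq\sqrt x$ and the last assertion of Lemma \ref{lem:bias}, the levels $|i|>J_n$ contribute to \eqref{eq:fixedsum} at most a multiple of
\begin{align*}
\sqrt{D_n}\sum_{|i|>J_n}2^{|i|(1/2-\alpha^{*}/d)}\lesssim n^{-1/2-c}.
\end{align*}
In case (b), each of the $O(L^d)$ other levels contributes at most a multiple of $D_n2^{3J_n/2}\epsilon\lesssim n^{-1/2-c}$. In case (a), a level $i\leq j$ contributes $O(D_n2^{j/2}\epsilon)=O(n^{-1/2-c})$. A level $j<i\leq J_n$ contributes $O(\rho^9\kappa/w_j)$, since $W_i\geq W_j$. This proves \eqref{eq:I}.
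\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lattice}]
We use a pair of aliased frequencies, as in the lower bounds for lattice sampling of Byrenheid et al.\ \cite{bkuv}. For large $\bar\alpha$, define $\underline\alpha$ by $1/\underline\alpha+(d-1)/\bar\alpha=d/s$. As $\bar\alpha\to\infty$ we have $\underline\alpha/2\to s/(2d)<s/(2s+d)$. Fix $\bar\alpha>\underline\alpha$ with $\underline\alpha/2<s/(2s+d)$, and let $\eta\geq\bar\alpha$. Put $\alpha=(\underline\alpha,\bar\alpha,\dotsc,\bar\alpha)$, and obtain $\alpha'$ by exchanging the first two entries.

There are more than $n$ integer pairs in $[0,\sqrt n]^2$. By the pigeonhole principle, some nonzero integer pair with $|k_1|,|k_2|\leq\sqrt n$ satisfies $k_1z_1+k_2z_2\equiv0\pmod n$. The functions
\begin{align*}
f_l(x)=c_0n^{-\underline\alpha/2}\cos(2\pi k_lx_l),\qquad l=1,2,
\end{align*}
agree on the design. For small $c_0$ they belong to $\B(R)$ and $\mathcal{B}^{\alpha'}_{\infty,\infty}(R)$ respectively. Their supremum distance is $2c_0n^{-\underline\alpha/2}$, which exceeds $2n^c\epsilon_n$ for small $c$. The data have the same law under both, and the balls of radius $n^c\epsilon_n$ around them are disjoint. One of these balls has expected posterior mass at most $1/2$.
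\end{proof}

\subsection{Conditional and cavity posteriors}
The two lemmas of this subsection do not use \eqref{eq:osc}.

\begin{lemma}\label{lem:coord}
There are $C_1\geq c_1>0$, depending on $g$ only through its upper and lower bounds, such that it is typical for \eqref{eq:A} and \eqref{eq:B} to hold for all $\la\in\Lambda_n$.
\end{lemma}

\begin{proof}
Restrict to data satisfying Lemma \ref{lem:gram}, so that $G_\la\asymp1$ and $|Z_\la|\lesssim t$. The quantity $U_\la=G_\la\theta_\la-S_\la$ does not depend on $\theta_\la$. Given the data, $\sigma$ and the other coefficients, the law of $\theta_\la$ is its prior reweighted by
\begin{align*}
\exp\{-nG_\la(\theta_\la-y_\la)^2/(2\sigma^2)\},\qquad y_\la=(U_\la+Z_\la)/G_\la.
\end{align*}

The event $E_\la=\{|y_\la|\leq(R+R_0)/2,\ |\sigma-\sigma_0|\leq\rho\}$ is determined by the conditioning variables. We have $y_\la=\theta_\la+(Z_\la-S_\la)/G_\la$ and $|S_\la|\lesssim\|F\|_n$, so $\bigcap_\la E_\la$ is typical by Lemma \ref{lem:l2}. On $E_\la$, integrating the slab over $|\theta_\la-y_\la|\leq n^{-1/2}$ bounds the normalizing constant below by $cn^{-b-1/2}$. For a large enough $C$, the conditional probability of $|\theta_\la-y_\la|>Ct$ is then at most $n^{-2}$. Since $S_\la=G_\la(\theta_\la-y_\la)+Z_\la$, a union bound gives \eqref{eq:A}.

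Next let $j\neq j_0$. The event $E'_\la=\{|U_\la|<c_1t,\ |\sigma-\sigma_0|\leq\rho\}$ is also determined by the conditioning variables. If $c_1$ is small, \eqref{eq:noise} implies that on $E_\la'$,
\begin{align*}
nG_\la y_\la^2/(2\sigma^2)\leq|j|\log2+2\gamma L,
\end{align*}
where $5\gamma=\min(1/2,\mu-1/2)$. The conditional odds of $\theta_\la\neq0$ against $\theta_\la=0$ are then at most
\begin{align*}
\frac{\omega_j\|p\|_\infty}{1-\omega_j}\sqrt{\frac{2\pi\sigma^2}{nG_\la}}\exp\Big(\frac{nG_\la y_\la^2}{2\sigma^2}\Big)\lesssim2^{-\mu|j|}n^{2\gamma-1/2}.
\end{align*}
The sum of these bounds over $\la\in\Lambda_n$ is at most a multiple of $L^dn^{(1-\mu)_++2\gamma-1/2}=L^dn^{-3\gamma}$. This proves \eqref{eq:B}.
\end{proof}

The next lemma handles the dependence between the posterior draw and the design. Its proof makes no use of the spike-and-slab form of the prior.

\begin{lemma}\label{lem:cavity}
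Let the design be i.i.d.\ from $g$, let $0\leq h\leq h^{*}$ with $\|g\|_h\lesssim1$, and let $0<\kappa\leq\rho$. Put $\Theta=\{(f,\sigma):\|F\|_h\leq\kappa,\ |\sigma-\sigma_0|\leq\rho\}$. For each $\la\in\Lambda_n$,
\begin{align*}
\mathbb{Q}\Big(\max_i|\varepsilon_i|\leq L^2,\ (f,\sigma)\in\Theta,\ |(\Pn-P)(F\psi_\la)|>\sqrt\rho\,(t+\kappa/w_j)\Big)\leq5n^{-4}.
\end{align*}
\end{lemma}

\begin{proof}
Fix errors with $\max_i|\varepsilon_i|\leq L^2$, and let $\E$ denote expectation over the design. The set $\Theta$ is deterministic, and we may assume that it has positive prior mass. Let $\Pi_\Theta$ be the posterior conditioned on $\Theta$, so that $\Pi(\Theta\cap\cdot\mid\dat)\leq\Pi_\Theta(\cdot)$.

The likelihood of observation $i$, divided by its value at $(f_0,\sigma_0)$, is $1+u_i(X_i)$, where
\begin{align*}
1+u_i=\exp\Big\{\log\frac{\sigma_0}{\sigma}+\frac{\varepsilon_i^2}{2}\Big(\frac1{\sigma_0^2}-\frac1{\sigma^2}\Big)+\frac{2\varepsilon_iF-F^2}{2\sigma^2}\Big\}.
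\end{align*}
The norm $\|\cdot\|_h$ is submultiplicative, so the exponential series gives $\|u_i\|_h\leq\zeta:=C\rho L^4$ on $\Theta$.

Let $\phi=F\psi_\la-P(F\psi_\la)$. Lemma \ref{lem:wavelet}(b), together with $\|\psi_\la\|_\infty\leq\sqrt n$ and $P\psi_\la^2\lesssim1$, shows that on $\Theta$, for every $v$,
\begin{align}\label{eq:factors}
P\phi=0,\qquad|P(\phi v)|\leq\frac{C\kappa}{w_j}\|v\|_h,\qquad|P(\phi^kv)|\leq\frac{(C\kappa\sqrt n)^k}{n}\|v\|_h\quad(k\geq2).
\end{align}

Choose an even integer $m\in[4L,4L+2]$. Expanding the power in $\E\Pi_\Theta[\{\sum_i\phi(X_i)\}^m]$ produces terms
\begin{align*}
\mathcal{T}=\E\Pi_\Theta[\Phi],\qquad\Phi=\prod_{i\in I}\phi(X_i)^{m_i},\qquad m_i\geq1,\quad\sum_{i\in I}m_i=m.
\end{align*}
Let $\Pi_{-I}$ be the posterior based on the observations outside $I$, again conditioned on $\Theta$, and put $U=\prod_{i\in I}\{1+u_i(X_i)\}-1$. Since $|U|\leq(1+\zeta)^m-1<1$, Bayes' formula gives
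\begin{align*}
\Pi_\Theta[\Phi]=\frac{\Pi_{-I}[\Phi(1+U)]}{1+\Pi_{-I}[U]}=\sum_{k\geq0}(-1)^k\,\Pi_{-I}[\Phi(1+U)]\,\Pi_{-I}[U]^k.
\end{align*}
Write the $k$th term as an integral over $k+1$ independent draws from $\Pi_{-I}$, numbered $0,\dotsc,k$, with $\phi$ evaluated at draw $0$. Then multiply out the products defining $1+U$ and $U$. The resulting terms are indexed by sets $T_0,\dotsc,T_k\subset I$, of which $T_1,\dotsc,T_k$ are nonempty. For $i\in I$, let $v_i$ be the product of the functions $u_i$ over those draws $\ell$ with $i\in T_\ell$, and let $n_i$ be the number of these draws. Then $\|v_i\|_h\leq\zeta^{n_i}$. The measure $\Pi_{-I}$ does not depend on $(X_i)_{i\in I}$, so we can integrate these variables first:
\begin{align}\label{eq:replica}
\mathcal{T}=\sum_{k\geq0}(-1)^k\sum_{T_0,\dotsc,T_k}\E\,\Pi_{-I}^{\otimes(k+1)}\Big[\prod_{i\in I}P(\phi^{m_i}v_i)\Big].
\end{align}
The series converges absolutely, because $z=1/(2m)$ exceeds $\zeta$ and
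\begin{align}\label{eq:majorant}
\sum_{k\geq0}\sum_{T_0,\dotsc,T_k}z^{\sum_in_i}=(1+z)^{|I|}\sum_{k\geq0}\{(1+z)^{|I|}-1\}^k\leq\frac{\sqrt e}{2-\sqrt e}<5.
\end{align}

Let $I_1=\{i\in I:m_i=1\}$. As $P\phi=0$, a term of \eqref{eq:replica} vanishes unless $n_i\geq1$ for all $i\in I_1$. For the remaining terms, $\zeta^{\sum_in_i}\leq(2m\zeta)^{|I_1|}z^{\sum_in_i}$. It follows from \eqref{eq:factors} and \eqref{eq:majorant} that
\begin{align*}
|\mathcal{T}|\leq5\Big(\frac{2Cm\zeta\kappa}{w_j}\Big)^{|I_1|}\prod_{i\in I\setminus I_1}\frac{(C\kappa\sqrt n)^{m_i}}{n}\leq5n^{-|I|}A^m,\qquad A=C\kappa\Big(\frac{2nm\zeta}{w_j}+\sqrt n\Big).
\end{align*}
There are at most $m^m$ partitions of $\{1,\dotsc,m\}$, and a partition into $|I|$ blocks corresponds to at most $n^{|I|}$ index sequences. The $m$th moment is therefore at most $5(mA)^m$. Markov's inequality gives
\begin{align*}
\E\Pi_\Theta\big(|\Pn\phi|>emA/n\big)\leq5e^{-m}\leq5n^{-4}.
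\end{align*}
Finally, $emA/n\lesssim L^6\rho\kappa/w_j+L\rho/\sqrt n=o\{\sqrt\rho\,(t+\kappa/w_j)\}$.
\end{proof}

\subsection{Proof of the result in Section \ref{sec:rough}}
\begin{proof}[Proof of Proposition \ref{prop:rough}]
Take $r=0$, and let $C_1,c_1$ be the constants of Lemma \ref{lem:coord} for densities with values in $[1/2,2]$. Put $\tau=L^{-\beta}$. We omit the index $n$ from $f_{0,n}$ and $g_n$.

\emph{The regression function.} Let $\chi(x)=\cos(\sum_l2^{J_l^{*}}x_l)$ and $f_0=c_0\epsilon\chi$. Write $\chi$ as the real part of a product of exponentials, and integrate by parts in each variable with $j_l<J_l^{*}$. This gives
\begin{align*}
|\langle\chi,\psi_\la\rangle|\lesssim\prod_l2^{-j_l/2}\min(1,2^{j_l-J_l^{*}})\leq2^{-|J^{*}|/2}=t/\epsilon.
\end{align*}
Fix $c_0>0$ so small that $f_0\in\B(R)$ and $|\theta_\la^0|\leq c_1t/8$ for all $\la$.

\emph{The design.} Let $m=\lfloor|J^{*}|+2\log_2\tau\rfloor$, so that $2^{m/2}t\asymp\tau\epsilon$ and $m\leq J_n$. The set $\mathcal{L}=\{i:|i|=m,\ \min_li_l>N\}$ has cardinality of order $L^{d-1}$.

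The boundary father wavelets at different levels are dilates of one another. The projection kernel of $V_k$ at $(0,0)$ therefore equals $c2^k$, with $c>0$ because $V_k$ contains the constants. Taking differences, the squares of the univariate wavelets of level $k>N$ sum to $c2^{k-1}$ at zero, and only $O(1)$ of them are nonzero there. So for each $i\in\mathcal{L}$ we can choose $\la(i)$ of level $i$ and a sign $\varsigma_i$ with $\varsigma_i\psi_{\la(i)}(0)\gtrsim2^{m/2}$. Put
\begin{align*}
U=\sum_{i\in\mathcal{L}}\varsigma_i\psi_{\la(i)},\qquad\bar U=\sum_{i\in\mathcal{L}}|\psi_{\la(i)}|.
\end{align*}
Since $2|i\vee j|=|i|+|j|+\|i-j\|_1$, any two wavelets of levels $i$ and $j$ satisfy
\begin{align}\label{eq:overlap}
\int|\psi_{\la'}\psi_\la|\lesssim2^{-\|i-j\|_1/2}.
\end{align}
Three supports of levels $i,i',j$ intersect in volume $O(2^{-(|i\vee j|+|i'\vee j|)/2})$. For $i,i'\in\mathcal{L}$ this gives $\int|\psi_{\la(i)}\psi_{\la(i')}\psi_\la|\lesssim2^{m/2-\|i-j\|_1/4-\|i'-j\|_1/4}$. Summing,
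\begin{align}\label{eq:ubar}
\int\bar U|\psi_\la|\lesssim1,\qquad\int\bar U^2|\psi_\la|\lesssim2^{m/2}.
\end{align}

Let $\widetilde U$ be $U$ clipped to $[-A2^{m/2},A2^{m/2}]$, for a constant $A$. Then $|U-\widetilde U|\leq\bar U^2/(A2^{m/2})$, so $\int|U-\widetilde U||\psi_\la|\leq C/A$. Next, $2\chi^2-1=\cos(2\sum_l2^{J_l^{*}}x_l)$. Using either \eqref{eq:overlap} or one integration by parts in each variable, we find
\begin{align*}
|\langle(2\chi^2-1)\psi_{\la(i)},\psi_\la\rangle|\lesssim\min\big(2^{-\|i-j\|_1/2},\,2^{(m+|j|)/2-|J^{*}|}\big)\lesssim\sqrt\tau\,2^{-\|i-j\|_1/4}.
\end{align*}
For the last step, note that the second entry of the minimum is at most $\tau^22^{\|i-j\|_1/2}$. Combining these bounds,
\begin{align}\label{eq:demod}
\sup_\la|\langle2\chi^2\widetilde U-U,\psi_\la\rangle|\leq C/A+o(1).
\end{align}
Define
\begin{align*}
v=\frac{8C_1t}{c_0\epsilon}\chi\widetilde U,\qquad g=\frac{1+v}{\int(1+v)}.
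\end{align*}
By \eqref{eq:demod} we can fix $A$ so that
\begin{align}\label{eq:signal}
|\langle vf_0,\psi_\la\rangle-4C_1t\langle U,\psi_\la\rangle|\leq c_1t/8\qquad\text{for all }\la.
\end{align}
We have $|v|\lesssim\min(\tau,t\bar U/\epsilon)$, and $v$ has Lipschitz constant at most $n^2$. Hence $g\to1$ uniformly and $\osc(g,u)\lesssim\min(L^{-\beta},n^2u)$. Considering $u\geq n^{-4}$ and $u<n^{-4}$ separately gives \eqref{eq:logmod}.

\emph{The posterior.} Fix $M$, on which constants may now depend. By Lemmas \ref{lem:coord}, \ref{lem:cavity}, \ref{lem:gram} and \ref{lem:l2}, it is typical that \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:gram} and \eqref{eq:I} with $(h,\kappa)=(0,M\epsilon)$ all hold. Suppose also that $\|F\|_\infty\leq M\epsilon$. We derive a contradiction.

For $\la\in\Lambda_n$, \eqref{eq:ubar} gives
\begin{align}\label{eq:vF}
|\langle vF,\psi_\la\rangle|\lesssim t\int\bar U|\psi_\la|\lesssim t.
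\end{align}
Moreover $P(F\psi_\la)=\{1+o(1)\}(F_\la+\langle vF,\psi_\la\rangle)$. By \eqref{eq:A} and \eqref{eq:I}, it follows that $|\theta_\la|\lesssim t+\sqrt\rho\,\epsilon2^{-|j|/2}$.

Call $\la\in\Lambda_n$ coarse if $2^{|j|/2}t\leq\rho^{1/4}\epsilon$, and fine otherwise. The level $j_0$ is coarse and each $\la(i)$ is fine. The coarse part $f_c$ of $f$ satisfies $\|f_c\|_\infty\lesssim L^d\rho^{1/4}\epsilon=o(\epsilon)$. Uniformly over fine $\la$, we have $|\theta_\la|\lesssim t$, $G_\la=1+o(1)$ and
\begin{align}\label{eq:fine}
S_\la=\theta_\la-\theta_\la^0+\langle vF,\psi_\la\rangle+o(t).
\end{align}
By \eqref{eq:B}, every fine $\la$ with $\theta_\la\neq0$ therefore satisfies
\begin{align}\label{eq:active}
|\langle vF,\psi_\la\rangle|\geq c_1t/2.
\end{align}
For such $\la$, \eqref{eq:vF} gives $\int\bar U|\psi_\la|\gtrsim1$. By \eqref{eq:overlap}, $Q_\la$ must then meet some $Q_{\la(i)}$ with $\|i-j\|_1\leq C$. So each fine level has only $O(1)$ nonzero coefficients. Using \eqref{eq:overlap} and \eqref{eq:ubar} once more, uniformly in $\la$,
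\begin{align*}
|\langle vf,\psi_\la\rangle|\lesssim\frac{t}{\epsilon}\|f_c\|_\infty+\tau t\sum_i2^{-\|i-j\|_1/2}=o(t).
\end{align*}
Together with \eqref{eq:signal}, this shows that $|\langle vF,\psi_\la\rangle+4C_1t\langle U,\psi_\la\rangle|\leq c_1t/4$. By \eqref{eq:active}, all fine coefficients other than the $\theta_{\la(i)}$ vanish. By \eqref{eq:A} and \eqref{eq:fine}, $\varsigma_i\theta_{\la(i)}\geq2C_1t$ for each $i\in\mathcal{L}$. Hence
\begin{align*}
f(0)\geq cL^{d-1}2^{m/2}t-o(\epsilon)\gtrsim L^{d-1-\beta}\epsilon,
\end{align*}
which contradicts $\|f\|_\infty\leq(M+c_0)\epsilon$.
\end{proof}

\section{Technical lemmas}\label{sec:tech}
These lemmas hold for the random and fixed designs of Section \ref{sec:result}. The first four do not depend on any lemma of Section \ref{sec:proof}, and for a random design they require only that $g$ be bounded above and below.

\begin{lemma}\label{lem:wavelet}
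Let $0\leq h\leq h^{*}$.\\
(a) $\|\sum_kc_k\psi_{j,k}\|_h\lesssim w_j\max_k|c_k|$.\\
(b) $|\langle u,\psi_\la\rangle|\lesssim w_j^{-1}\sup_{y\in Q_\la}|u|_h(y)$.\\
(c) If $H\subset\{j:|j|\leq J_n\}$ is downward closed, then
\begin{align*}
|K_Hu|_h(x)\lesssim L^{d-1}\sup\{|u|_h(y):\|y-x\|_\infty\leq C2^{-N}\}.
\end{align*}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:size} and the bounded overlap of the supports.

For (b), let $q_l=r_l$ if $h_l2^{j_l}>1$, and $q_l=0$ otherwise, so that $W_j=h^q2^{q\cdot j}$. If $q_l>0$, then $j_l>N$. By the vanishing moments, the first $q_l\leq\eta$ iterated primitives of $\psi_{j_l,k_l}$ then vanish at both ends of its supporting interval. Integration by parts gives $|\langle u,\psi_\la\rangle|\lesssim2^{-|j|/2-q\cdot j}\sup_{Q_\la}|D^qu|$, which implies (b).

For (c), let $\mathsf{P}_k$ be the univariate projection onto $V_k$. Its kernel vanishes for $|x-y|>C2^{-k}$, and the $q$th derivative of the kernel in $x$ is $O(2^{k(q+1)})$. Subtracting from $u$ its Taylor polynomial of degree $q-1$ at $x$, which $\mathsf{P}_k$ reproduces, we obtain
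\begin{align*}
|(\mathsf{P}_ku)^{(q)}(x)|\lesssim\sup_{|y-x|\leq C2^{-k}}|u^{(q)}(y)|,\qquad0\leq q\leq\eta.
\end{align*}
Applying this in each variable in turn proves the bound in (c), without the factor $L^{d-1}$, for every operator $\mathsf{P}_{k_1}\otimes\cdots\otimes\mathsf{P}_{k_d}$ with $k_l\geq N$. For fixed $j_1,\dotsc,j_{d-1}$, the sum over $j_d$ in $K_H$ telescopes. So $K_H$ is a signed sum of $O(L^{d-1})$ such operators.
\end{proof}

\begin{lemma}\label{lem:bias}
Let $b_j=\max_k|\theta_{j,k}^0|$. For $0\leq h\leq h^{*}$,
\begin{align}\label{eq:bias}
w_{j_0}t+\sum_{|j|\leq J_n}w_j\min(t,b_j)\lesssim\epsilon,\qquad\sum_{|j|>J_n}w_jb_j\lesssim n^{-c}\epsilon.
\end{align}
In particular, the derivatives $D^qf_0$, $q\leq r$, exist and are continuous, and $\|f_0-Kf_0\|_h\lesssim n^{-c}\epsilon$. Moreover, $2^{|j|/2}b_j\lesssim2^{-|j|\alpha^{*}/d}$ for $|j|>J_n$.
\end{lemma}

\begin{proof}
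For a level $j$, put $s=\max_l\alpha_l(j_l-J_l^{*})_+$ and $s'=\sum_l(J_l^{*}-j_l)_+$. Then $W_j\leq2^{(1-a)s}$. Since $2^{|J^{*}|/2}t=\epsilon$, we have $w_jt\leq\epsilon2^{Cs-s'/2}$, which in particular bounds $w_{j_0}t$. If $s>0$, then \eqref{eq:coef}, applied in a coordinate attaining the maximum, gives $w_jb_j\lesssim\epsilon2^{-as}$. We use the first bound when $s=0$. When $s>0$ we take a geometric mean of the two, with small weight on the first. In both cases
\begin{align*}
w_j\min(t,b_j)\lesssim\epsilon2^{-c(s+s')}.
\end{align*}
As $s+s'\gtrsim\|j-J^{*}\|_1$, these bounds sum to $O(\epsilon)$.

In each of our settings $|J^{*}|\leq(1-c)J_n$. So $|j|>J_n$ implies $s\gtrsim|j|$, which gives the second bound in \eqref{eq:bias}. By Lemma \ref{lem:wavelet}(a), the wavelet series of $f_0$ converges in $\|\cdot\|_{h^{*}}$. Finally, when $s>0$ we have $2^{|j|/2}b_j\lesssim\epsilon2^{-s}=2^{-\max_l\alpha_lj_l}$, and $\max_l\alpha_lj_l\geq|j|\alpha^{*}/d$.
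\end{proof}

For random designs, the first estimate in the next lemma is standard in hyperbolic wavelet regression; see Lippert et al.\ \cite{lpu}.

\begin{lemma}\label{lem:gram}
Let $\gamma=\min(1/2,\mu-1/2)/5$. It is typical that, for all $u\in V$ and $\la\in\Lambda_n$,
\begin{gather}
|(\Pn-P)u^2|\leq\rho^4\|u\|_2^2,\qquad\Pn|\psi_\la|\lesssim2^{-|j|/2},\label{eq:gram}\\
nZ_\la^2/(2\sigma_0^2G_\la)\leq|j|\log2+\gamma L.\label{eq:noise}
\end{gather}
For the fixed designs of Theorem \ref{th:fixed}, if $\la\in\Lambda_n$ and $u=\sum_kc_k\psi_{i,k}$ for any level $i$, then
\begin{align}\label{eq:KH}
|(\Pn-P)(u\psi_\la)|\lesssim2^{-|j|/2}\min(1,D_n2^{|i\vee j|})\,2^{|i|/2}\max_k|c_k|.
\end{align}
\end{lemma}

\begin{proof}
Let $\Psi(x)=(\psi_\la(x))_{\la\in\Lambda_n}$. Both $|\Lambda_n|$ and $\sup_x\|\Psi(x)\|_2^2$ are $O(\Gamma)$, where $\Gamma=n\rho^{10}L^{d-1}$.

For a random design we use the matrix Bernstein inequality (Theorem 1.4 of \cite{tropp}). If $M_i$ are independent, centered, symmetric matrices of order $k$, with $\|M_i\|\leq B_1$ and $\|\sum_i\E M_i^2\|\leq B_2$, then $\|\sum_iM_i\|>x$ has probability at most $2k\exp\{-x^2/(2B_2+2B_1x/3)\}$. For the centered matrices $\Psi(X_i)\Psi(X_i)^T$ we have $B_1\lesssim\Gamma$ and $B_2\lesssim n\Gamma$. With $x=n\rho^4$ the probability is at most $2n\exp(-c\rho^{-2}L^{1-d})$. This gives the first bound in \eqref{eq:gram}. The second follows from Chernoff's bound for $n\Pn(Q_\la)$, since $n2^{-|j|}\gg L$.

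For a fixed design, $\Pn(Q_\la)\lesssim2^{-|j|}+D_n\lesssim2^{-|j|}$. This gives the second bound in \eqref{eq:gram}, and \eqref{eq:KH} with the minimum replaced by $1$. The Koksma--Hlawka inequality (Theorem 2.11 of \cite{nied}) bounds $|(\Pn-P)v|$ by $D_n$ times the Hardy--Krause variation of $v$. For $v=\prod_lv_l(x_l)$ this variation is at most $\prod_l(\|v_l\|_\infty+\|v_l'\|_1)$, which is $O(2^{(|i|+|j|)/2})$ for $v=\psi_{i,k}\psi_\la$. At most $O(2^{|i\vee j|-|j|})$ supports of level $i$ meet $Q_\la$, and \eqref{eq:KH} follows. Since $D_n2^{|i\vee j|}\leq\rho^9$ for $|i|,|j|\leq J_n$, the self-adjoint operator $u\mapsto\sum_{\la\in\Lambda_n}(\Pn-P)(u\psi_\la)\psi_\la$ on $V$ has $L_\infty$-operator norm $O(L^{2d}\rho^9)$. This bounds its eigenvalues and completes the proof of \eqref{eq:gram}.

Now condition on a design satisfying \eqref{eq:gram}. The variable $\sqrt{n/G_\la}\,Z_\la$ is a linear combination of the errors, whose coefficients are $O(\rho^5)$ and have squares summing to one. By Bernstein's inequality, for $0<x\leq2L$ the left side of \eqref{eq:noise} exceeds $x$ with probability at most $2\exp\{-x/(1+C\rho^5\sqrt L)\}\leq3e^{-x}$. Taking $x=|j|\log2+\gamma L$ and summing over $\la$ gives $O(L^dn^{-\gamma})$.
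\end{proof}

\begin{lemma}\label{lem:l2}
It is typical that $\|F\|_n+\|F\|_2+|\sigma-\sigma_0|\leq\rho$.
\end{lemma}

\begin{proof}
Restrict to data satisfying Lemma \ref{lem:gram} and $|n^{-1}\sum_i\varepsilon_i^2-\sigma_0^2|\leq n^{-1/4}$. The latter event is typical by Chebyshev's inequality. Let $\widehat f=\sum_\la\widehat\theta_\la\psi_\la$ be the least squares fit in $V$, and let $\widehat\sigma^2$ be its mean squared residual. By Lemmas \ref{lem:bias} and \ref{lem:gram},
\begin{align*}
\|\widehat f-Kf_0\|_n\lesssim\Big(\sum_{\la\in\Lambda_n}Z_\la^2\Big)^{1/2}+\|f_0-Kf_0\|_\infty\lesssim\rho^4.
\end{align*}
Hence $|\widehat\sigma-\sigma_0|\lesssim\rho^4$ and $\max_\la|\widehat\theta_\la|\leq R+o(1)$. The likelihood is proportional to $\exp(-n\Delta/2)$, where
\begin{align*}
\Delta=\log\frac{\sigma^2}{\widehat\sigma^2}+\frac{\widehat\sigma^2}{\sigma^2}-1+\frac{\|f-\widehat f\|_n^2}{\sigma^2}\geq0.
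\end{align*}
On the set $\{\max_\la|\theta_\la-\widehat\theta_\la|\leq1/n,\ |\sigma-\widehat\sigma|\leq1/n\}$ we have $n\Delta\lesssim1$, and this set has prior mass at least $\exp(-C|\Lambda_n|L)$. Therefore
\begin{align*}
\Pi(\Delta>\rho^6\mid\dat)\leq\exp(-n\rho^6/2+Cn\rho^{10}L^d)\leq n^{-1}.
\end{align*}
If $\Delta\leq\rho^6$, then $|\sigma-\widehat\sigma|+\|f-\widehat f\|_n\lesssim\rho^3$. The norms $\|\cdot\|_n$ and $\|\cdot\|_2$ are equivalent on $V$ by \eqref{eq:gram}, and the lemma follows.
\end{proof}

The last lemma starts the iteration in the proof of Theorem \ref{th:main}. It is the reason for the exponent $2/3$ in \eqref{eq:trunc}.

\begin{lemma}\label{lem:start}
In the setting of Theorem \ref{th:main} or \ref{th:fixed}, \eqref{eq:A} and \eqref{eq:gram} imply $\|F\|_\infty\leq\rho$.
\end{lemma}

\begin{proof}
Define operators on $V$ by $Tu=K(gu)$ and $T_nu=\sum_{\la\in\Lambda_n}\Pn(u\psi_\la)\psi_\la$. Write $\|\cdot\|_{(p)}$ for the operator norm induced by $\|\cdot\|_p$ on $V$. For $u\in V$,
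\begin{align*}
g(x)u(x)=Tu(x)-K\{(g-g(x))u\}(x).
\end{align*}
By Lemma \ref{lem:wavelet}(c) and \eqref{eq:osc}, the last term is $o(1)\|u\|_\infty$. Thus $\|T^{-1}\|_{(\infty)}\lesssim1$. Also $\|T^{-1}\|_{(2)}\lesssim1$, because $g$ is bounded below.

Put $A=T^{-1}(T-T_n)$. Summing over levels and using \eqref{eq:gram}, we get $\|A\|_{(\infty)}\leq L^{d+1}$ and $\|A\|_{(2)}\leq\rho$. Since $\|u\|_2\leq\|u\|_\infty\leq\sqrt n\|u\|_2$ on $V$,
\begin{align*}
\|A^k\|_{(\infty)}\leq\min(L^{(d+1)k},\sqrt n\rho^k).
\end{align*}
We use the first bound for $k<5L^{1/3}$. For $k\geq5L^{1/3}$ we have $\rho^k\leq n^{-1/2}$ and use the second. This gives
\begin{align*}
\|T_n^{-1}\|_{(\infty)}\lesssim\sum_{k\geq0}\|A^k\|_{(\infty)}\leq\exp(CL^{1/3}\log L)\leq\rho^{-1}.
\end{align*}
The coefficients of $T_n(f-Kf_0)$ are $S_\la+\Pn\{(f_0-Kf_0)\psi_\la\}$. By \eqref{eq:A}, \eqref{eq:gram} and Lemma \ref{lem:bias},
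\begin{align*}
\|T_n(f-Kf_0)\|_\infty\lesssim L^d(2^{J_n/2}t+\epsilon)\lesssim\rho^3.
\end{align*}
Hence $\|F\|_\infty\lesssim\rho^2+\epsilon=o(\rho)$.
\end{proof}

\end{document}
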